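\documentclass[10pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}

\title[A short proof of the singularity-agnostic bound]{A short proof of the singularity-agnostic Berry--Esseen bound for incomplete U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A polynomial constraint on a Gaussian covariance matrix can be tested with an incomplete U-statistic, built from $n$ observations and about $N$ randomly chosen kernel evaluations. Leung and Sturma proved a Berry--Esseen bound for this statistic that does not deteriorate near the singularities of the constraint. Their proof combines a nonuniform bound obtained by Stein's method with exponential inequalities for canonical U-statistics and sub-Weibull sums.

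We give a short proof whose only nonelementary input is the classical Berry--Esseen theorem for independent summands. It treats regular and singular hypotheses together and gives the stronger bound $C(m)(1/\sqrt N+\sqrt N/n)$, where $m$ is the degree of the constraint and $C(m)$ is explicit. The reason is that averaging over the random choice of evaluations replaces an indicator function by a Lipschitz function. After that, the nonlinear part of the complete U-statistic is controlled by its variance.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Let $\bX_1,\dots,\bX_n$ be independent $\cN_p(0,\Theta)$ vectors, where $\Theta=(\theta_{uv})$ is strictly positive definite. Given a polynomial $f$ of degree $m\ge2$ in the entries $\theta_{uv}$, $u\le v$, one wishes to test
\begin{equation*}
H: f(\Theta)=0 .
\end{equation*}
The standard example is the tetrad $\theta_{14}\theta_{23}-\theta_{13}\theta_{24}$ of factor analysis \citep{spearman}. The hypothesis is called \emph{singular} at $\Theta$ if $\nabla f(\Theta)=0$, and \emph{regular} otherwise. The Wald statistic has a nonstandard limit at singular points \citep{drtonxiao}, and it can converge slowly at regular points close to them.

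For this reason \citet{sdl} proposed to estimate $f(\Theta)$ by an incomplete U-statistic, which averages an unbiased kernel over about $N$ randomly selected subsamples. When $N$ is proportional to $n$, this statistic is asymptotically normal whether or not the kernel is degenerate \citep{janson84}. \citet[Theorem 3.1]{ls} showed that the accuracy of the approximation is uniform as well. In particular, for $n\le N\le mn$, the Kolmogorov distance is at most $C(m)(\log(2n^m+1))^{3m}/\sqrt n$ for all $f$ and $\Theta$ satisfying $H$.

Their proof treats regular and singular points separately. It uses a nonuniform Berry--Esseen (B-E) bound for the complete U-statistic, derived from an exponential randomized concentration inequality. It also uses sub-Weibull concentration, and Bernstein inequalities for all the Hoeffding projections, derived by decoupling from the moment inequalities of \citet{glz} and \citet{adamczak}.

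Other B-E bounds for the same statistic are sensitive to near-singularity. Let $\sigma_h$ and $\sigma_g$ be the standard deviations of the kernel and of its first projection. The bounds of \citet[Theorem 5]{peng} and \citet[Theorem 2.1]{leung24} contain the ratio $\sigma_h/\sigma_g$, which is unbounded near a singular point. \citet{leung26} also treats the normalization by $\sigma_h/\sqrt N$. That bound, in the sharpened form of \citet[Corollary 1]{nikoo}, has a term of order $\sqrt{N/n}$ as soon as $\sigma_g>0$.

\subsection{New contributions}

In this paper we
\begin{enumerate}
\item[(i)] prove the theorem of Leung and Sturma in full, from the classical B-E theorem and elementary moment computations (Corollary~\ref{cor:ls});
\item[(ii)] obtain from the same proof a bound with no logarithms and an explicit constant, valid for any kernel satisfying a fourth-moment condition (Theorem~\ref{thm:main}).
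\end{enumerate}
The saving comes from two changes. First, we never approximate the distribution function of the complete U-statistic. We replace that statistic by its linear part \emph{inside a Lipschitz function}, so that neither a nonuniform bound nor an exponential inequality is needed. Second, we clear the random denominator of the incomplete U-statistic exactly, rather than treating it as an error term.

Several ingredients are borrowed. Conditioning on the data, and then on a Gaussian variable that stands for the sampling noise, is the scheme of \citet{chenkato} and \citet{sck}, which \citet{ls} also follow. \citet{sdl} exploit the fact that this noise keeps the limiting variance positive. The closest precedent for our first change is the exactly singular case in \citet[Appendix C.3]{ls}, where the noise absorbs the whole complete U-statistic by way of a tail bound. A related smoothing effect of Bernoulli noise is used for network moments by \citet{zhangxia}. Our second change is the classical device for ratios of \citet{geary} and \citet{fieller}. The three lemmas below are standard in kind, and we prove them for completeness.

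\subsection{Outline and notation}

Section~\ref{sec:why} defines the statistic and explains the idea. Section~\ref{sec:main} states and proves the bound, and Section~\ref{sec:lemmas} proves the lemmas. Section~\ref{sec:discussion} discusses sharpness and limitations.

All probabilities are taken under $H$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|Y\|_q=(\bE|Y|^q)^{1/q}$. Let $I_{n,m}$ be the set of increasing $m$-tuples $\bi=(i_1,\dots,i_m)$ from $\{1,\dots,n\}$, and let $\bX_\bi=(\bX_{i_1},\dots,\bX_{i_m})$. For a symmetric function $\psi$ of $m$ arguments,
\[
U(\psi)\equiv\binom nm^{-1}\sum_{\bi\in I_{n,m}}\psi(\bX_\bi).
\]
In expressions such as $\bE[\psi]$ and $\|\psi\|_q$, the function is evaluated at independent observations. The letter $C$ denotes an absolute constant, and $C(m)$ a constant depending only on $m$.

\section{Why is a singularity harmless?}\label{sec:why}

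\subsection{The statistic and its kernel}

Replace each monomial $\theta_{u_1v_1}\cdots\theta_{u_rv_r}$ of $f$ by $\prod_{l=1}^r x_{l,u_l}x_{l,v_l}$, where $x_{l,u}$ is the $u$-th coordinate of $\bx_l\in\bR^p$. Averaging the result over all permutations of $\bx_1,\dots,\bx_m$ gives the symmetric kernel $h(\bx_1,\dots,\bx_m)$. It is unbiased for $f(\Theta)$ at every $\Theta$, and as a function of any one argument it is a constant plus a quadratic form. Put
\[
g(\bx)\equiv\bE[h(\bx,\bX_2,\dots,\bX_m)],\qquad \sigma_h\equiv\|h\|_2,\qquad\sigma_g\equiv\|g\|_2 .
\]
Singularity of $H$ is equivalent to $\sigma_g=0$ \citep[Section 2.1]{ls}, although the proof will not use this.

Fix a computational budget $1\le N\le\binom nm$. Let $Z_\bi$, $\bi\in I_{n,m}$, be Bernoulli variables with mean $\rho\equiv N/\binom nm$, independent of each other and of the data. The complete U-statistic is $U_n\equiv U(h)$, and the incomplete one is
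\begin{equation}\label{eq:icu}
U'_{n,N}\equiv\frac1{\hat N}\sum_{\bi\in I_{n,m}}Z_\bi\,h(\bX_\bi),\qquad \hat N\equiv\sum_{\bi\in I_{n,m}}Z_\bi .
\end{equation}
Its value on $\{\hat N=0\}$ may be chosen arbitrarily. The quantity to be bounded is
\begin{equation}\label{eq:Delta}
\Delta\equiv\sup_{z\in\bR}\bigg|P\bigg(\frac{\sqrt n\,U'_{n,N}}{\sigma}\le z\bigg)-\Phi(z)\bigg|,
\qquad \sigma^2\equiv m^2\sigma_g^2+\frac nN\sigma_h^2 .
\end{equation}
The Gaussian model enters only through the next lemma. Its inequalities are an easy case of hypercontractivity, and we prove them directly in Section~\ref{sec:lemmas}.

\begin{lemma}[Moments of the kernel]\label{lem:moments}
Under $H$, the following hold with $\kappa=5^m$:
\begin{equation}\label{eq:moments}
\bE[h]=0,\qquad 0<\sigma_h<\infty,\qquad \|h\|_4^2\le\kappa\sigma_h^2,\qquad\|g\|_4^2\le\kappa\sigma_g^2 .
\end{equation}
\end{lemma}

\subsection{The sampling noise absorbs the nonlinear part}

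This subsection is motivation only. Let
\begin{equation}\label{eq:L}
L_n\equiv\frac mn\sum_{j=1}^n g(\bX_j)
\end{equation}
be the linear part of $U_n$. For fixed $m$ and small $\rho$, the three terms of
\[
U'_{n,N}=L_n+(U_n-L_n)+(U'_{n,N}-U_n)
\]
are of order $\sigma_g/\sqrt n$, at most $\sigma_h/n$, and $\sigma_h/\sqrt N$, respectively. A B-E bound for $U_n$ measures the second term against the first. This produces the ratio $\sigma_h/(\sqrt n\,\sigma_g)$, which must then be removed. We measure the second term against the third. That ratio is $\sqrt N/n$, whatever the value of $\sigma_g$.

\section{A Berry--Esseen bound for $U'_{n,N}$ without logarithms}\label{sec:main}

\begin{theorem}[Main bound]\label{thm:main}
Let $2\le m\le n$ and $1\le N\le\binom nm$. Under $H$,
\begin{equation}\label{eq:main}
\Delta\le 28\,\kappa\bigg(\frac1{\sqrt N}+\frac{m^2\sqrt N}{n}\bigg)
\end{equation}
with $\kappa=5^m$. More generally, \eqref{eq:main} holds for i.i.d.\ data in any measurable space, and any symmetric kernel $h$ and constant $\kappa$ satisfying \eqref{eq:moments}.
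\end{theorem}

This contains every assertion of the original theorem, which we restate. Its bounds are read as $+\infty$ when $\rho=1$.

\begin{corollary}[Theorem 3.1 of Leung and Sturma]\label{cor:ls}
Assume $H$, $\log n\le N$, $m\ge2$ and $2m<n$. Then
\begin{equation}\label{eq:ls}
\Delta\le\frac C{\sqrt N}\bigg\{\frac{\sqrt{1-3\rho+3\rho^2}}{1-\rho}+\log n\bigg\}+\frac{C(m)}{\sqrt n}+\mathfrak R,
\end{equation}
where $\mathfrak R\ge0$ satisfies
\begin{align*}
\mathfrak R&\le C(m)\sum_{r=2}^m\frac{\sqrt N(\log(2n^r+1))^{3r}}{\sqrt{(1-\rho)n^r}}+C\Big(\frac\rho{1-\rho}+\frac1{\sqrt n}\Big)&&\text{if }\sigma_g\ne0,\\
\mathfrak R&\le\frac{C(m)\sqrt N(\log(2n^m+1))^{3m}}{n\sqrt{1-\rho}}+\frac{C\rho}{1-\rho}&&\text{if }\sigma_g=0.
\end{align*}
If also $n\le N\le mn$ and $2m+1<n$, then for every value of $\sigma_g$,
\begin{equation}\label{eq:ls2}
\Delta\le\frac{C(m)(\log(2n^m+1))^{3m}}{\sqrt n}.
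\end{equation}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:ls} from Theorem~\ref{thm:main}]
Put $A=28\cdot5^m$ and $\mathfrak R=Am^2\sqrt N/n$, so that $\Delta\le A/\sqrt N+\mathfrak R$. Both bounds on $\mathfrak R$ hold because the logarithms exceed $1$; for the first, use the summand $r=2$. Considering the cases $\log n\ge A$ and $n<e^A$ shows that
\[
\frac A{\sqrt N}\le\frac{\log n}{\sqrt N}+\frac{Ae^{A/2}}{\sqrt n}.
\]
This gives \eqref{eq:ls} with $C=1$. If $n\le N\le mn$, then \eqref{eq:main} gives $\Delta\le A(1+m^{5/2})/\sqrt n$, which implies \eqref{eq:ls2}.
\end{proof}

The one result we quote is the classical B-E theorem, with the constant of \citet{shevtsova}. Let $S=\sum_j\xi_j$ be a finite sum of independent centered variables, and put $V=\sum_j\bE[\xi_j^2]$ and $\Gamma=\sum_j\bE|\xi_j|^3<\infty$. If $V>0$, then
\begin{equation}\label{eq:BE}
\sup_{x\in\bR}\big|P(S\le x)-\Phi(x/\sqrt V)\big|\le0.56\,\Gamma/V^{3/2}.
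\end{equation}
We also need two small lemmas, proved in Section~\ref{sec:lemmas}. The first has no denominator, so it can be averaged when $V$ and $\Gamma$ are random.

\begin{lemma}[B-E bound without normalization]\label{lem:BE}
For $S$, $V\ge0$ and $\Gamma$ as above,
\[
\sup_{x\in\bR}|P(S\le x)-\Phi(x)|\le2|V-1|+2\Gamma .
\]
\end{lemma}

\begin{lemma}[Variance of a U-statistic]\label{lem:var}
Let $\psi$ be a symmetric, square-integrable function of $m$ arguments with $\bE[\psi]=0$. Then
\begin{enumerate}
\item[(i)] $\|U(\psi)\|_2\le (m/\sqrt n)\,\|\psi\|_2$;
\item[(ii)] $\|U(\psi)\|_2\le (m^2/n)\,\|\psi\|_2$ if, in addition, $\bE[\psi\mid\bX_1]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:moments}, it suffices to prove the general statement. Rescale $h$ so that $\sigma_h=1$. Then $\sigma_g\le1\le\kappa$ by Jensen's inequality. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\bE|h|^3\le\kappa$ and $\bE|g|^3\le\kappa\sigma_g^3$. Define
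\[
\delta\equiv\frac1{\sqrt N}+\frac{m^2\sqrt N}n,\qquad
s\equiv\Big(\frac{m^2\sigma_g^2}n+\frac1N\Big)^{1/2},\qquad
F(t)\equiv P(U'_{n,N}\le t),
\]
so that $\Delta=\sup_t|F(t)-\Phi(t/s)|$. We may assume $\delta\le1$, since \eqref{eq:main} is otherwise trivial. The arithmetic--geometric mean inequality gives $m/\sqrt n\le\delta/2$. Since $\delta^2=1/N+2m^2/n+m^4N/n^2$ and $\binom nm\ge(n/m)^2$, we also have
\[
s\le\delta,\qquad \rho\le m^2N/n^2\le\delta,\qquad P(\hat N=0)\le e^{-N}\le\delta .
\]
In the first three steps we fix $t$ with $|t|\le\sqrt\delta$.

\medskip\noindent\emph{Step 1: Averaging over the sampling.}
On $\{\hat N>0\}$, the inequality $U'_{n,N}\le t$ is equivalent to $\sum_\bi Z_\bi(h(\bX_\bi)-t)\le0$. After centering the $Z_\bi$, this reads
\[
S_t\equiv\frac1{\sqrt N}\sum_{\bi\in I_{n,m}}(Z_\bi-\rho)\big(h(\bX_\bi)-t\big)\le\sqrt N\,(t-U_n).
\]
Given the data, the right side is a constant and $S_t$ is a sum of independent centered variables. Since $\bE|Z_\bi-\rho|^3\le\bE(Z_\bi-\rho)^2=\rho(1-\rho)$, the conditional values of $V$ and $\Gamma$ for this sum satisfy
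\[
V_t=(1-\rho)\,U\big((h-t)^2\big),\qquad \Gamma_t\le N^{-1/2}\,U\big(|h-t|^3\big).
\]
As $|t|\le1=\|h\|_2$, we have $\|h-t\|_q\le2\|h\|_q$ for $q=3,4$. The kernel $(h-t)^2$ has mean $1+t^2$, and we apply Lemma~\ref{lem:var}(i) to its centered version. This gives
\begin{equation}\label{eq:VG}
\bE|V_t-1|\le\rho+t^2+\frac m{\sqrt n}\|h-t\|_4^2\le4\kappa\delta,
\qquad
\bE[\Gamma_t]\le\frac{8\kappa}{\sqrt N}\le8\kappa\delta .
\end{equation}
Now apply Lemma~\ref{lem:BE} conditionally on the data and take expectations:
\begin{equation}\label{eq:step1}
\big|F(t)-\bE\,\Phi\big(\sqrt N(t-U_n)\big)\big|\le P(\hat N=0)+2\bE|V_t-1|+2\bE[\Gamma_t]\le25\kappa\delta .
\end{equation}

\medskip\noindent\emph{Step 2: Discarding the nonlinear part.}
With $L_n$ as in \eqref{eq:L}, we have $U_n-L_n=U(\bar h)$ for the kernel $\bar h=h-\sum_{l=1}^m g(\bx_l)$. It satisfies $\bE[\bar h\mid\bX_1]=0$ and $\bE[\bar h^2]=1-m\sigma_g^2\le1$. Since $\Phi$ is $1$-Lipschitz, Lemma~\ref{lem:var}(ii) gives
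\begin{equation}\label{eq:step2}
\big|\bE\,\Phi\big(\sqrt N(t-U_n)\big)-\bE\,\Phi\big(\sqrt N(t-L_n)\big)\big|\le\sqrt N\,\|U(\bar h)\|_2\le\frac{m^2\sqrt N}n\le\delta .
\end{equation}

\medskip\noindent\emph{Step 3: Approximating the linear part.}
Let $G\sim\cN(0,1/N)$ and $G'\sim\cN(0,m^2\sigma_g^2/n)$ be independent of each other and of the data. Then
\[
\bE\,\Phi\big(\sqrt N(t-L_n)\big)=P(L_n\le t-G),\qquad \Phi(t/s)=P(G'\le t-G).
\]
The distribution functions of $L_n$ and $G'$ differ by at most $\kappa/\sqrt n$. This follows from \eqref{eq:BE} if $\sigma_g>0$, and both variables vanish if $\sigma_g=0$. Conditioning on $G$ therefore gives
\begin{equation}\label{eq:step3}
\big|\bE\,\Phi\big(\sqrt N(t-L_n)\big)-\Phi(t/s)\big|\le\kappa/\sqrt n\le\kappa\delta .
\end{equation}

\medskip\noindent\emph{Step 4: Large thresholds.}
Adding \eqref{eq:step1}--\eqref{eq:step3} shows that $|F(t)-\Phi(t/s)|\le27\kappa\delta$ for $|t|\le\sqrt\delta$. By Chebyshev's inequality, $\Phi(-\sqrt\delta/s)\le s^2/\delta\le\delta$. By monotonicity, $F(t)$ and $\Phi(t/s)$ therefore both lie in $[0,28\kappa\delta]$ when $t<-\sqrt\delta$, and both lie in $[1-28\kappa\delta,1]$ when $t>\sqrt\delta$. Hence $\Delta\le28\kappa\delta$.
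\end{proof}

\section{Proofs of the three lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:BE}]
The bound is trivial if $V\le1/2$. Otherwise the right side of \eqref{eq:BE} is at most $0.56\cdot2^{3/2}\,\Gamma\le2\Gamma$. Moreover $|\Phi(x/\sqrt V)-\Phi(x)|\le|V-1|$, because for $v\ge1/2$ and $y=x/\sqrt v$ we have $|\partial_v\Phi(x/\sqrt v)|=|y|\phi(y)/(2v)\le1$.
\end{proof}

The next proof is the covariance count of \citet{hoeffding}. Sharp constants can be found in \citet[Theorem 1]{nikoo}.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $r=1$ in case (i) and $r=2$ in case (ii). The expectation $\bE[\psi(\bX_\bi)\psi(\bX_\bj)]$ is always at most $\|\psi\|_2^2$. It vanishes if $\bi$ and $\bj$ share fewer than $r$ indices, as one sees by conditioning on the shared observation, if there is one. A given $\bi$ has at most $m^r$ subsets of size $r$, and each lies in a fraction $\binom mr/\binom nr\le(m/n)^r$ of the tuples $\bj$. Averaging over $\bi$ and $\bj$ gives $\bE[U(\psi)^2]\le(m^2/n)^r\|\psi\|_2^2$.
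\end{proof}

The last proof uses the usual tensorization argument for hypercontractive inequalities; see \citet[Chapter 5]{janson97} for the general theory.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Unbiasedness gives $\bE[h]=f(\Theta)=0$, and $h$ has finite moments since it is a polynomial. If $\sigma_h=0$, then $h$ vanishes identically, because the data have a positive density. By unbiasedness, $f$ then vanishes on the open set of all positive definite matrices. This is impossible for a nonzero polynomial.

For the two inequalities, it suffices to show that
\begin{equation}\label{eq:hyper}
\|\psi\|_4^2\le5^k\|\psi\|_2^2
\end{equation}
whenever $\psi(\bx_1,\dots,\bx_k)$ is a constant plus a quadratic form in each argument separately. Indeed, $h$ is such a function with $k=m$, and $g$ is one with $k=1$.

Let $k=1$. After diagonalization, $\psi(\bX_1)=a+W$, where $W=\sum_j\lambda_j(G_j^2-1)$ and the $G_j$ are independent standard normal variables. The second and fourth moments of $G_j^2-1$ are $2$ and $60$, so
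\[
\bE[W^4]=60\sum_j\lambda_j^4+12\sum_{j\ne l}\lambda_j^2\lambda_l^2\le15\,(\bE[W^2])^2 .
\]
Thus $\|\psi\|_4\le|a|+2\|W\|_2\le\sqrt5\,\|\psi\|_2$.

For $k>1$, let $\bE_k$ integrate over $\bX_k$ and let $\bE'$ integrate over the other arguments. The case $k=1$, Minkowski's integral inequality and the induction hypothesis give, in turn,
\[
\|\psi\|_4^2\le5\,\big(\bE'\big[(\bE_k[\psi^2])^2\big]\big)^{1/2}\le5\,\bE_k\big[(\bE'[\psi^4])^{1/2}\big]\le5^k\,\bE_k\bE'[\psi^2].
\]
This proves \eqref{eq:hyper}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We close with two comments that are not needed for the results above.

\subsection{Sharpness of the term $\sqrt N/n$}

The Lipschitz estimate in Step 2 is of the right order for a bound that is uniform in $f$. To see this, let $N/n\to\infty$ and $\eta\equiv\sqrt N/(n-1)\to0$. Take $p=1$, $\Theta=1$ and
\[
f(\theta)=(\theta-1)^2+2a(\theta-1),\qquad a=\sqrt{n/N}.
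\]
With $Y_j=\bX_j^2-1$, the kernel is $h=Y_1Y_2+a(Y_1+Y_2)$, and $\sigma_h^2=4+4a^2\to4$. Put $W=n^{-1/2}\sum_jY_j$ and $Q=n^{-1}\sum_{j\ne l}Y_jY_l$. Then
\[
\sqrt N\,U_n=2W+\eta Q,\qquad \bE[Q^2]\le8,\qquad \bE|Q-(W^2-2)|=O(n^{-1/2}).
\]
Apply Step 1 to $h/\sigma_h$ at $t=0$. By the intermediate bounds in \eqref{eq:VG} and \eqref{eq:step1}, its error is $O(n^{-1/2}+\rho)=O(n^{-1/2}+\eta^2)=o(\eta)$. Taylor's formula then gives
\[
P(U'_{n,N}\le0)=\bE\,\Phi(-2W/\sigma_h)-\frac\eta{\sigma_h}\bE\big[\phi(2W/\sigma_h)(W^2-2)\big]+o(\eta).
\]
The first expectation is $1/2+O(n^{-1/2})$ by \eqref{eq:step3}. The second has a uniformly bounded integrand, and $W$ converges weakly to $\cN(0,2)$, so it tends to $-4/(3\sqrt{6\pi})$. Therefore
\[
\liminf_{n\to\infty}\frac{n}{\sqrt N}\,\Delta\ge\frac2{3\sqrt{6\pi}}>0 .
\]

\subsection{Other distributions and other statistics}

Theorem~\ref{thm:main} applies to non-Gaussian data whenever \eqref{eq:moments} holds. It does require a fourth moment, whereas \citet{leung24} needs only a third. Like the theorem of \citet{ls}, it concerns one constraint and the true normalization $\sigma$. We do not treat the Studentized and multivariate versions raised in their discussion.

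\begin{thebibliography}{99}

\bibitem[Adamczak(2006)]{adamczak}
R.~Adamczak.
\newblock Moment inequalities for $U$-statistics.
\newblock \emph{Ann. Probab.}, 34(6):2288--2314, 2006.

\bibitem[Chen and Kato(2019)]{chenkato}
X.~Chen and K.~Kato.
\newblock Randomized incomplete $U$-statistics in high dimensions.
\newblock \emph{Ann. Statist.}, 47(6):3127--3156, 2019.

\bibitem[Drton and Xiao(2016)]{drtonxiao}
M.~Drton and H.~Xiao.
\newblock Wald tests of singular hypotheses.
\newblock \emph{Bernoulli}, 22(1):38--59, 2016.

\bibitem[Fieller(1932)]{fieller}
E.~C. Fieller.
\newblock The distribution of the index in a normal bivariate population.
\newblock \emph{Biometrika}, 24:428--440, 1932.

\bibitem[Geary(1930)]{geary}
R.~C. Geary.
\newblock The frequency distribution of the quotient of two normal variates.
\newblock \emph{J. Roy. Statist. Soc.}, 93(3):442--446, 1930.

\bibitem[Gin\'e et~al.(2000)]{glz}
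E.~Gin\'e, R.~Lata{\l}a, and J.~Zinn.
\newblock Exponential and moment inequalities for $U$-statistics.
\newblock In \emph{High Dimensional Probability II}, pages 13--38. Birkh\"auser, 2000.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding.
\newblock A class of statistics with asymptotically normal distribution.
\newblock \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem[Janson(1984)]{janson84}
S.~Janson.
\newblock The asymptotic distributions of incomplete $U$-statistics.
\newblock \emph{Z. Wahrsch. Verw. Gebiete}, 66(4):495--505, 1984.

\bibitem[Janson(1997)]{janson97}
S.~Janson.
\newblock \emph{Gaussian Hilbert Spaces}.
\newblock Cambridge University Press, 1997.

\bibitem[Leung(2024)]{leung24}
D.~Leung.
\newblock A Berry--Esseen theorem for incomplete U-statistics with Bernoulli sampling.
\newblock arXiv:2406.05394, 2024. Early version of the next item.

\bibitem[Leung(2026)]{leung26}
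D.~Leung.
\newblock Berry--Esseen theorems for the asymptotic normality of incomplete U-statistics with Bernoulli sampling.
\newblock \emph{Electron. J. Probab.}, 31, article no.~17, 1--52, 2026.

\bibitem[Leung and Sturma(2024)]{ls}
D.~Leung and N.~Sturma.
\newblock Singularity-agnostic incomplete U-statistics for testing polynomial constraints in Gaussian covariance matrices.
\newblock arXiv:2401.02112, 2024.

\bibitem[Nikoo et~al.(2026)]{nikoo}
K.~Nikoo, L.~Zhang, and D.~Leung.
\newblock Sharp upper and lower bounds on the variance of U-statistics.
\newblock arXiv:2611.01690, 2026.

\bibitem[Peng et~al.(2022)]{peng}
W.~Peng, T.~Coleman, and L.~Mentch.
\newblock Rates of convergence for random forests via generalized U-statistics.
\newblock \emph{Electron. J. Stat.}, 16(1):232--292, 2022.

\bibitem[Shevtsova(2010)]{shevtsova}
I.~G. Shevtsova.
\newblock An improvement of convergence rate estimates in the Lyapunov theorem.
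\newblock \emph{Dokl. Math.}, 82(3):862--864, 2010.

\bibitem[Song et~al.(2019)]{sck}
Y.~Song, X.~Chen, and K.~Kato.
\newblock Approximating high-dimensional infinite-order $U$-statistics: statistical and computational guarantees.
\newblock \emph{Electron. J. Stat.}, 13(2):4794--4848, 2019.

\bibitem[Spearman(1927)]{spearman}
C.~Spearman.
\newblock \emph{The Abilities of Man: Their Nature and Measurement}.
\newblock Macmillan, 1927.

\bibitem[Sturma et~al.(2022)]{sdl}
N.~Sturma, M.~Drton, and D.~Leung.
\newblock Testing many and possibly singular polynomial constraints.
\newblock arXiv:2208.11756, 2022.

\bibitem[Zhang and Xia(2022)]{zhangxia}
Y.~Zhang and D.~Xia.
\newblock Edgeworth expansions for network moments.
\newblock \emph{Ann. Statist.}, 50(2):726--753, 2022.

\end{thebibliography}

\end{document}
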